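# How Many Statistics Does a Schema Theorem for Genetic Programming with One-point Crossover Need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** genetic programming, schema theorem, one-point crossover, lower bounds

## Abstract

We study how far Poli and Langdon's schema theorem for Genetic Programming (GP) can be sharpened using a given number of statistics, a statistic being the mating-pool average of any function of a program. For a fixed-shape schema with $N$ nodes, an exact one-generation theorem needs only $O(N^2)$ statistics, however large the programs are. When all functions are binary, relative error $\varepsilon\le 1/2$ costs $\Theta(N\min\{N,\log(1/\varepsilon)\})$ statistics in the worst case.

Two generations are much harder, even with no selection between them. For binary functions, programs of at most $S$ nodes and any given fixed-shape schema with at least four leaves, $\exp(S^{1/4+o(1)})$ statistics are necessary and sufficient for accuracy within any constant factor greater than 1. Exactness needs $2^{\Theta(S)}$. Rosca's rooted schemata with at least two terminals and a wildcard incur the same costs after a single generation.

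## 1 Introduction

A schema theorem predicts the frequency of a set of programs from a short description of the population. Poli and Langdon's theorem for GP with one-point crossover and point mutation [9] uses three numbers. It ignores the creation of new instances, so it can underestimate by an unbounded factor. Poli's later theorem [8] is exact, but it refers to every program shape in the search space.

This leaves open how much of the additional information is necessary. It is also conceivable that a better definition of schema would give a theory which is both short and accurate. We answer these questions with bounds that apply to all definitions of schema at once: a theorem may use the averages of arbitrary functions over the mating pool, and may combine them in any way.

We review earlier work in Section 2 and define the cost of a schema theorem in Section 3. In Section 4 we remove the sum over shapes from the exact one-generation theorem, and prove matching lower bounds for binary function sets. In Section 5 we show, again for binary function sets, that no short theorem covers two generations, even approximately. In Section 6 we prove that the exponent $1/4$ in this lower bound is the right one. Section 7 discusses the consequences and Section 8 gives our conclusions.

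## 2 Previous Work on Schema Theorems

### 2.1 GA schemata

Holland's theorem [6] bounds the expected number of instances of a schema in a genetic algorithm (GA) from below. Stephens and Waelbroeck [15] gave an exact equation for one-point crossover. In the absence of selection and mutation their equations close: the schemata obtained by retaining consecutive defining bits of $H$ determine each other's future frequencies. A schema of order $k$ can therefore be followed exactly, for any number of generations, using $k(k+1)/2$ frequencies.

### 2.2 Rooted and fixed-shape GP schemata

A *rooted schema*, introduced by Rosca [12], is a tree in which some leaves may be the wildcard `#`, standing for any subtree. A *fixed-shape schema*, introduced by Poli and Langdon [9], is a tree in which some nodes may be the wildcard `=`, standing for one primitive of the appropriate arity.

The theorem in [9] uses the probability of selecting an instance of $H$, the probability of selecting a program with the shape of $H$, and the probability that a mate has another shape and disrupts $H$. Each of these is an average over the mating pool.

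### 2.3 Exact GP schema theory

Poli [8] expressed the creation of $H$ as a sum over pairs of parental shapes and over their common crossover points. (That paper also counts the root as a crossover point. We follow [9] and count links.) The approach was extended to other homologous crossovers in [10]. For programs of at most $S$ nodes these formulae range over exponentially many shapes.

Conditions under which a reduced description of a dynamical system is exact have been studied under the name of coarse graining [13]. We know of no earlier lower bound on the number of quantities that a GP schema theorem of given accuracy must use.

### 2.4 Techniques from other fields

Lemma 5 is a one-sided form of Razborov's bound for set disjointness [11]. We prove it by Sherstov's pattern matrix method [14], with the degree argument of Nisan and Szegedy [7], and claim no novelty for it. The exact rank calculation in Section 5.3 follows [4].

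The polynomial in Section 6.2 was suggested by the quantum algorithms for tree size estimation of Ambainis and Kokainis [1] and for counting [2]. The use of electrical resistance there is theirs [1]. Section 6.3 is a fingerprinting argument in the style of [3], and the expansion in Section 4.2 is familiar from multipole methods [5].

## 3 Definition of the Cost of a Schema Theorem

We fix a finite set of primitives, a crossover probability $0<p_c\le1$ and a mutation probability $0\le p_m<1$. The primitive set is *binary* if every function has arity 2.

The *address* of a node lists, for each step on the path from the root, the arity of the node left and the argument entered. We write $u\succeq v$ if $v$ is a prefix of $u$, that is, if $u$ is at or below $v$. Let $A(x)$ be the set of addresses of a tree $x$. If each link is identified with its lower node, the common crossover points of $x$ and $y$ are

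$$C(x,y)=(A(x)\cap A(y))\setminus\{\text{root}\},\qquad c(x,y)=|C(x,y)|.$$

A *pool* is a finitely supported probability distribution $\mu$ on programs. It gives the selection probabilities. Two parents $x,y$ are drawn independently from $\mu$. With probability $p_c$, provided $c(x,y)>0$, a point $v\in C(x,y)$ is chosen uniformly and the offspring is $x[v\leftarrow y]$, the program $x$ with its subtree at $v$ replaced by that of $y$. Otherwise the offspring is $x$. Point mutation then relabels each node independently with probability $p_m$, according to a fixed rule which preserves arity.

Let $\Gamma\mu$ be the distribution of the result, and put

$$\alpha_t(H,\mu)=(\Gamma^t\mu)(H).$$

In a population of size $M$, the expected number of instances of $H$ in the next generation is $M\alpha_1$. For $t>1$, $\alpha_t$ is the frequency of $H$ in the infinite-population model with no further selection.

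Mutation changes no addresses, and each node of an offspring comes from one parental node. Mutation and crossover therefore commute as maps on pools, and in calculating $\alpha_t$ we may postpone all mutation to the end.

**Definition 1 (Statistic).** *A* statistic *is a quantity $\mu(\phi)=\sum_x\mu(x)\phi(x)$, where $\phi$ is any real function on programs.*

The selection probability of any set of programs is a statistic. So are mean size and mean fragility.

**Definition 2 (Slack and Cost).** *A $t$-generation schema theorem for $H$ with* slack *$\lambda\ge1$ consists of functions $\phi_1,\dots,\phi_K$ and an arbitrary function $\Phi$ such that, for every pool,*

$$\Phi(\mu(\phi_1),\dots,\mu(\phi_K))\le\alpha_t(H,\mu)\le\lambda\,\Phi(\mu(\phi_1),\dots,\mu(\phi_K)).$$

*The* cost *$K_t(H,\lambda)$ is the least possible $K$. We write $K_t(H,\lambda,S)$ when the initial pool may only contain programs with at most $S$ nodes.*

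Two pools with the same statistics must have values of $\alpha_t$ within a factor $\lambda$ of each other. The next lemma turns this into a statement about linear approximation.

**Lemma 3 (Linearisation).** *Let $V$ be a space of functions on a finite set $Z$, containing the constants and of dimension at most $K+1$. Let $g\ge0$. Suppose that $\sigma(g)\le\lambda\sigma'(g)$ whenever $\sigma,\sigma'$ are distributions which agree on $V$ and are jointly supported on at most $K+2$ points. Then some $\ell\in V$ satisfies $g\le\ell\le\lambda g$.*

*Proof.* Each point of $Z$ imposes a convex constraint on $\ell$. By Helly's theorem we may assume $|Z|\le K+2$.

If $V$ misses the compact box $\{f:g\le f\le\lambda g\}$, some linear functional vanishes on $V$ and is positive on the box. It vanishes on constants, so after scaling it is $\sigma-\sigma'$ for distributions with disjoint supports. Take $f=g$ on the support of $\sigma$ and $f=\lambda g$ elsewhere. Then $\sigma(g)>\lambda\sigma'(g)$, a contradiction. ∎

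## 4 Schema Theorems for One Generation

In this section $H$ is a fixed-shape schema with $N>1$ nodes. For a non-root node $v$ of $H$, let $d(v)$ be its depth and $s(v)$ the size of its subtree.

### 4.1 Effect of Crossover and Mutation

For $u\in A(H)$, let $w_u(x)$ be the probability that the node of $x$ at $u$ matches that of $H$ after mutation. It is zero if the node is absent or has the wrong arity. Define

$$w=\prod_{u\in A(H)}w_u,\qquad U_v=\prod_{u\not\succeq v}w_u,\qquad L_v=\prod_{u\succeq v}w_u.$$

A crossover at a point outside $A(H)$ cannot produce the shape of $H$. A crossover at $v\in A(H)$, followed by mutation, produces an instance of $H$ with probability $U_v(x)L_v(y)$.

Suppose this product is positive. Then $x$ has the shape of $H$ outside the subtree at $v$, and $y$ has the shape of $H$ inside it. Hence $v\in C(x,y)$, and *the whole common region lies within $H$*. Its part strictly below $v$ depends only on $x$, and the rest depends only on $y$. Thus $c(x,y)=a_v(x)+b_v(y)$, where

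$$a_v(x)=|\{u\in C(H,x):u\succ v\}|,\qquad b_v(y)=|\{u\in C(H,y):u\not\succ v\}|.$$

Here $0\le a_v(x)<s(v)$ and $d(v)\le b_v(y)\le N-s(v)$.

Let $\chi(y)$ indicate that the roots of $y$ and $H$ have equal arity. A first parent with the shape of $H$ is copied with probability $1-p_c\mu(\chi)$. Therefore

$$\alpha_1(H,\mu)=\mu(w)\bigl(1-p_c\mu(\chi)\bigr)+p_c\sum_{v}\sum_{a=0}^{s(v)-1}\sum_{b=d(v)}^{N-s(v)}\frac{\mu(U_v1_{a_v=a})\,\mu(L_v1_{b_v=b})}{a+b}.\tag{1}$$

Each of the $N-1$ nodes $v$ contributes at most $N$ statistics.

### 4.2 Effect of Allowing a Small Error

Fix $v$ and write $d=d(v)$. Divide the values of $a$ into bands $2^jd\le a+d<2^{j+1}d$, for $j\ge0$. With $e_j=(2^{j+1}-1)d$ we have, within band $j$,

$$\frac1{a+b}=\sum_{i\ge0}\frac{(e_j-a)^i}{(e_j+b)^{i+1}},\qquad 0<\frac{e_j-a}{e_j+b}\le\frac12 .$$

The first $J=\lceil\log_2(1+1/\varepsilon)\rceil$ terms underestimate the sum by a factor of at most $1+\varepsilon$. Each term is a function of $a$ times a function of $b$. So each band costs $2J$ statistics in Equation 1.

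A node needs band $j\ge1$ only if $s(v)\ge(2^j-1)d(v)$. Among the nodes with this property, consider those with no other such node below them. Their subtrees are disjoint, so their depths add up to at most $N/(2^j-1)$. Their paths to the root cover all nodes with the property. The total number of bands is therefore at most

$$N+\sum_{j\ge1}\frac N{2^j-1}<3N,$$

and $6NJ+2$ statistics suffice.

### 4.3 Test Programs

Now assume that the primitive set is binary. Then $c(x,y)$ is twice the number of addresses at which both programs have a function. A *twig* is a fixed program with three nodes.

Let $i(v)$ count the function nodes of $H$ at or below $v$. Let $o(v)$ count those which are neither at, below nor above $v$. Let $v^*$ be the second child of the root, and put

$$r(v)=1+\min\{i(v),o(v)\},\qquad R(H)=\sum_{v\ne\text{root},\,v^*}r(v).$$

In Equation 1, $a$ now takes at most $i(v)+1$ values and $b$ at most $o(v)+1$. The term for $v$ is thus a bilinear form of rank at most $r(v)$, and needs at most $2r(v)$ statistics. This gives

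$$K_1(H,1)\le2R(H)+2+2r(v^*).\tag{2}$$

If the root of $H$ is `=`, the function $U$ for either child of the root equals the function $L$ for the other. The terms for the two children are then equal, and $2r(v^*)$ can be dropped.

For the lower bounds, fix $h\in H$. To *flip* a node of $h$ means to replace it by a twig if it is a terminal, and to replace its subtree by a terminal otherwise. For each $v\ne\text{root},v^*$ we build two families.

- **The program $x_{v,a}$, for $0\le a<r(v)$.** Mark $a$ function nodes in the subtree at $v$, forming a set closed under taking parents within that subtree. Flip every unmarked node which is $v$ or a child of a marked node.
- **The program $y_{v,b}$, for $0\le b<r(v)$.** Mark the proper ancestors of $v$ and $b$ further function nodes outside its subtree, forming a set closed under taking parents. Flip every unmarked child of a marked node, except $v$.

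Say that a program *has* a leaf of $H$ if it has a terminal at that address. Then $y_{v,b}$ has exactly the leaves at or below $v$, and $x_{v,a}$ has exactly the others. An offspring can have the shape of $H$ only if its parents have all the leaves between them.

Let $B(x,y)$ be the probability that parents $x,y$, taken in random order, produce an instance of $H$. Then $\alpha_1=\sum_{x,y}\mu(x)\mu(y)B(x,y)$. The matrix $B$ has three properties.

1. $B(x_{v,a},y_{u,b})=0$ unless $v\succeq u$.
2. $B(y_{v,b},y_{u,b'})=0$, because two proper subtrees cover all the leaves only if one of them is rooted at $v^*$.
3. For some $\beta_v>0$,
$$B(x_{v,a},y_{v,b})=\frac{\beta_v}{d(v)+a+b}.\tag{3}$$

To check the third, note that these parents have $2(d(v)+a+b)$ common points. The successful crossovers are the one at $v$ and, if $v$ is the first child of the root, the one at $v^*$ with the parents reversed. Both produce $h$.

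Let $X$ and $Y$ be the two families, each of size $R(H)$. The restriction of $B$ to $X\times Y$ is block triangular. Its diagonal blocks are multiples of Cauchy matrices, which are nonsingular.

### 4.4 Lower Bounds

**Exact theorems.** By property 2, the determinant of $B$ on $X\cup Y$ is, up to sign, the square of its determinant on $X\times Y$. So it is nonzero.

Add $h$ and a one-node program $e$. We have $B(e,\cdot)=w/2$, which among these programs is nonzero only at $h$. Expanding along the row and column of $e$ shows that the enlarged matrix has rank $2R(H)+2$.

Finally, add the program $z$ obtained by flipping every leaf of $h$. A successful crossover takes a leaf of $H$ from each parent, so $B(z,\cdot)=(1-p_c)w/2$. Every $\ell$ in the column space of $B$ therefore satisfies $\ell(z)=(1-p_c)\ell(e)$. The constant function 1 does not.

Given an exact theorem, let $V$ be the span of $1,\phi_1,\dots,\phi_K$ on this finite set of programs. If $\delta\perp V$ and $\mu$ has full support, then $\alpha_1(H,\mu+\theta\delta)$ is constant for small $\theta$. Hence $\delta^TB\mu=0$ for all such $\mu$, and $B\delta=0$. So $V$ contains the column space of $B$ as well as the constants. This gives $K\ge2R(H)+2$.

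**Theorems with slack.** Fix $y\in Y$ and a distribution $\sigma$ on $X$. Give weight $1-\theta$ to $y$ and $\theta$ to $\sigma$. Since $B(y,y)=0$, this pool has

$$\alpha_1=2\theta\,\sigma(B(\cdot,y))+O(\theta^2).$$

Letting $\theta\to0$ shows that Lemma 3 applies to $g=B(\cdot,y)$. Doing this for every $y$ gives a matrix $\hat B$ on $X\times Y$, of rank at most $K+1$, with $B\le\hat B\le\lambda B$.

The matrix $\hat B$ is also block triangular, so its rank is at least the sum of the ranks of its diagonal blocks. There are $N-2$ blocks, all nonzero. Thus $K\ge N-3$.

**Small slack.** Let $\lambda=1+\varepsilon$, let $n=(N-1)/2$ be large, and put $m=\lfloor n/2\rfloor$. Take $H$ to be a chain of $m$ functions joined through their first arguments, each with a twig as its second argument. End the chain with a terminal if $n$ is even and with a twig if $n$ is odd.

There are $\Omega(N)$ chain nodes $v$ whose depth $j$ lies between $m/3$ and $2m/3$. Each has $d(v)=o(v)=j\le i(v)$ and $j\ge n/9$.

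For $1\le q\le j$, let $\Delta=\lfloor j/q\rfloor$ and restrict $a,b$ to $\{0,\Delta,\dots,(q-1)\Delta\}$. The matrix $Q=[1/(j+a+b)]$ has denominators between $n/9$ and $n$. By Cauchy's formula, each entry of $Q^{-1}$ is, up to sign, a product of $2q-1$ denominators divided by

$$\prod_{a'\ne a}|a-a'|\prod_{b'\ne b}|b-b'|.$$

Since $\Delta q\ge n/18$, each of these two products is at least

$$\frac{\Delta^{q-1}(q-1)!}{2^{q-1}}\ge\left(\frac{\Delta q}{2\mathrm e}\right)^{q-1}\ge\left(\frac n{100}\right)^{q-1}.$$

So the entries of $Q^{-1}$ have absolute value at most $n\,10^{4(q-1)}$.

The corresponding submatrix of $\hat B/\beta_v$ is $Q+E$, where the entries of $E$ lie in $[0,9\varepsilon/n]$. If $\varepsilon\le10^{-5q}$, then

$$\|Q^{-1}E\|\le9q^2\varepsilon\,10^{4(q-1)}<1,$$

so $Q+E$ is nonsingular. Each of these $\Omega(N)$ blocks therefore has rank at least

$$\max\left\{1,\ \min\left\{j,\left\lfloor\tfrac15\log_{10}(1/\varepsilon)\right\rfloor\right\}\right\}.$$

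### 4.5 Theorem

Collecting these results gives the following.

**Theorem 4 (Cost of One Generation).** *Let $H$ be a fixed-shape schema with $N>1$ nodes. For any primitive set and any $\varepsilon>0$,*

$$K_1(H,1)\le N(N-1)+2,\qquad K_1(H,1+\varepsilon)\le6N\lceil\log_2(1+1/\varepsilon)\rceil+2.$$

*For a binary primitive set:*

*(a) $2R(H)+2\le K_1(H,1)\le2R(H)+2+2r(v^*)$. The lower bound is attained if the root of $H$ is* `=`.

*(b) $K_1(H,\lambda)\ge N-3$ for every finite $\lambda$.*

*(c) For odd $N$ and $0<\varepsilon\le1/2$, the maximum of $K_1(H,1+\varepsilon)$ over schemata with $N$ nodes is $\Theta(N\min\{N,\log(1/\varepsilon)\})$.*

## 5 A Lower Bound for Two Generations

Equation 1 is short because successful parents have no common points outside $H$. Successful grandparents can have many. So can the parents of an instance of a rooted schema. In this section the primitive set is binary, and we treat two cases together.

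- **Case I:** $t=2$ and $H$ is a fixed-shape schema with at least four leaves.
- **Case II:** $t=1$ and $H$ is a rooted schema with at least two terminals and at least one `#`.

In both cases $N$ is the number of nodes of $H$.

### 5.1 Isolating the Size of the Common Region

Let $X,Y$ now denote trees with a function at the root.

In Case I, fix $h\in H$, sibling leaves $u_1,u_2$, and two other leaves $u_3,u_4$. Build four programs from $h$ by the following replacements.

| Class | Program | at $u_1$ | at $u_2$ | at $u_3$ | at $u_4$ |
|---|---|---|---|---|---|
| 1 | $x(X)$ | unchanged | twig | $X$ | twig |
| 2 | $y(Y)$ | twig | unchanged | $Y$ | twig |
| 3 | $z_3$ | twig | twig | unchanged | twig |
| 4 | $z_4$ | twig | twig | twig | unchanged |

Give each class probability $1/4$, with $Y$ fixed and $X$ drawn from a distribution $\sigma$. Postpone mutation to the end.

Only class $i$ has a terminal at $u_i$. A grandchild with the shape of $H$ must therefore have one grandparent in each class, and each of its parents must supply two of the four terminals. A link which separates the siblings $u_1,u_2$ has just one of the four leaves below it. So the last crossover must separate $\{u_1,u_2\}$ from $\{u_3,u_4\}$. Class 1 must have mated with class 2, and class 3 with class 4.

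For either order of $x(X)$ and $y(Y)$, exactly one crossover point passes on both terminals. These parents have $N+1+c(X,Y)$ common points. Their successful child is $h$ with $X$ or $Y$ at $u_3$ and a twig at $u_4$. The successful child of $z_3$ and $z_4$ is $h$ with twigs at $u_1,u_2$.

The common points of these two children are exactly the links of $H$. Their probability of producing the shape of $H$ does not depend on $X$ or $Y$. It is positive, because they can be crossed at the parent of $u_1,u_2$. The result is always $h$, which is still in $H$ after mutation with a fixed positive probability. Hence

$$\alpha_t(H,\mu)=\kappa\sum_X\frac{\sigma(X)}{c_0+c(X,Y)},\tag{4}$$

where $c_0=N+1$ and $\kappa>0$ is independent of $\sigma$ and $Y$.

In Case II, let $u_1,u_2$ be terminals of $H$ and let $u_3$ be a `#`. Let $h$ be an instance with a terminal at every `#`. Obtain $x(X)$ by putting a twig at $u_2$ and $X$ at $u_3$. Obtain $y(Y)$ by putting a twig at $u_1$ and $Y$ at $u_3$. Give each class probability $1/2$.

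Success requires one parent from each class, and a link of $H$ separating $u_1$ from $u_2$ with the parents in the appropriate order. Every such crossover gives an instance of $H$ before mutation. So Equation 4 holds again, with $c_0=N-1$.

Now suppose that $H$ has a theorem with slack $\lambda$ and $K$ statistics. Let $X,Y$ range over a finite family of trees for which these pools are admissible. Apply Lemma 3 for each $Y$, with $V$ spanned by 1 and the functions $X\mapsto\phi_i(x(X))$. We obtain a matrix $\hat B$ of rank at most $K+1$ such that

$$\frac1{c_0+c(X,Y)}\le\hat B(X,Y)\le\frac\lambda{c_0+c(X,Y)}.\tag{5}$$

Only pools with at most $K+5$ distinct programs have been used.

### 5.2 Matrices which Detect Disjointness

**Lemma 5 (Disjointness).** *Let the rows and columns of a matrix $D$ be indexed by the subsets of a set of size $4m$. Suppose that its entries lie in $[1,\lambda]$ for disjoint pairs and in $[0,1/4]$ for other pairs. Then*

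$$\operatorname{rank}D\ge\frac{2^{\sqrt m/2}}{36\lambda^2}.$$

*Proof.* Put $d=\lfloor\sqrt m/2\rfloor$. Let $p$ be a polynomial of degree at most $d$ on $\{0,1\}^m$, with $|p(z)|\le1$ for $z\ne0$. Averaging over strings of equal weight gives a univariate polynomial $\bar p$ of degree at most $d$, bounded by 1 at $1,\dots,m$.

Let $\Delta=\max_{[0,m]}|\bar p'|$. Then $|\bar p|\le1+\Delta$ on $[0,m]$. Markov's polynomial inequality gives

$$\Delta\le\frac{2d^2}m(1+\Delta)\le\frac{1+\Delta}2.$$

Hence $\Delta\le1$ and $|p(0)|\le2$. By linear programming duality there is a function $\psi$ on $\{0,1\}^m$, orthogonal to all polynomials of degree at most $d$, with

$$\psi(0)=1,\qquad\sum_{z\ne0}|\psi(z)|\le2.$$

Its Fourier coefficients $\hat\psi(W)$ vanish for $|W|\le d$, and all have absolute value at most $3\cdot2^{-m}$.

Name the $4m$ elements $(i,j,b)$, with $1\le i\le m$ and $j,b\in\{0,1\}$. Keep the $4^m$ rows which contain exactly one element for each pair $(i,j)$. Keep the $4^m$ columns which contain exactly one element for each $i$. Let $z_i$ indicate that a row and a column share an element with first coordinate $i$, and let $\Psi$ be the matrix with entries $\psi(z)$. Each $z$ occurs $8^m$ times, so on this submatrix

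$$\langle D,\Psi\rangle\ge8^m\left(1-\tfrac24\right)=\tfrac12\,8^m.$$

For a single $i$, the $4\times4$ matrix $E=[(-1)^{z_i}]$ has zero row sums, zero column sums and spectral norm $\sqrt8$. The Fourier character indexed by $W$ gives a tensor product with $E$ in the positions in $W$ and the all-ones matrix elsewhere. This product has norm $4^m2^{-|W|/2}$. Distinct $W$ give orthogonal row spaces and orthogonal column spaces. Thus

$$\|\Psi\|\le3\cdot2^m2^{-(d+1)/2}.$$

The trace norm of the submatrix of $D$ is at most $\lambda4^m\sqrt{\operatorname{rank}D}$. Since $\langle D,\Psi\rangle$ is at most this trace norm times $\|\Psi\|$, we get $\operatorname{rank}D\ge2^{d+1}/(36\lambda^2)$. ∎

### 5.3 Representing Sets by Shapes

Take a balanced binary tree with $4m$ leaves. For a set $P$ of its leaves, form $X_P$ by replacing each leaf in $P$ by a fixed balanced tree with $q\ge1$ function nodes. Then $X_P$ has $O(mq)$ nodes and

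$$c_0+c(X_P,X_Q)=c_1+2q|P\cap Q|,\qquad c_1=c_0+8m-2.$$

Choose $q=\lceil2\lambda c_1\rceil$. By Equation 5, the matrix $c_1\hat B$ satisfies the hypothesis of Lemma 5. The programs have $O(\lambda m^2)$ nodes, so under a size limit $S$ we can take $m=\Theta(\sqrt{S/\lambda})$.

For an exact theorem, choose instead $q=1$ and $m=\Theta(S)$. Then

$$\hat B(X_P,X_Q)=\frac1{c_1+2|P\cap Q|}=\sum_{W\subseteq P\cap Q}\int_0^1\xi^{c_1-1}(\xi^2-1)^{|W|}\,d\xi.$$

None of the integrals is zero. Thus $\hat B=Z\Delta Z^T$, where $Z$ is the unitriangular matrix of set inclusion and $\Delta$ is a nonsingular diagonal matrix. The rank is $2^{4m}$. Conversely, there are only $2^{O(S)}$ programs with at most $S$ nodes, and their frequencies determine $\alpha_t$.

### 5.4 Theorem

**Theorem 6 (Lower Bound for Two Generations and for Rooted Schemata).** *Let the primitive set be binary, and let $(H,t)$ be as in Case I or Case II. There is $\gamma>0$, depending only on $H$, such that for all $\lambda\ge1$ and $S\ge\lambda/\gamma$,*

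$$K_t(H,\lambda,S)+1\ge\frac{2^{\gamma(S/\lambda)^{1/4}}}{36\lambda^2}.$$

*Moreover, $K_t(H,1,S)=2^{\Theta(S)}$. Both lower bounds hold even if a theorem with $K$ statistics is required to be valid only for pools of at most $K+5$ distinct programs, each of depth $O(\log S)$.*

## 6 A Matching Upper Bound

The construction above has $S$ nodes available but stores only about $\sqrt S$ bits, so one might expect that it can be much improved. We now show that the exponent $1/4$ is optimal.

In this section the primitive set is arbitrary, with maximum arity $k$, and $H$ is either fixed-shape or rooted. Constants may depend on the primitives, $H$, $t$, $\lambda$, $p_c$ and $p_m$.

The *features* of a program are its addresses and its pairs (address, label). We use polynomials in the 0/1 variables that indicate the features of a program $y$. In particular, $y_v=1$ means $v\in A(y)$. The *weight* $\|P\|_1$ of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative.

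### 6.1 Balancing a Parent

Fix a program $x$ with at least 2 and at most $n$ nodes. Let $\rho$ be the first child of its root. Remove the root and make its other children into children of $\rho$. In the resulting tree each node has at most $2k$ children. Every nonempty set $C(x,y)$ contains $\rho$ and is closed under taking ancestors.

We rebuild this tree recursively. In a connected piece with $n'\ge2$ nodes and top node $r$, choose a deepest node $u$ with more than $n'/2$ nodes of the piece at or below it. Remove $r$ and the links from $u$ to its children. At most $4k$ pieces remain, each with at most $n'/2$ nodes. Make their top nodes the new children of $r$, and repeat within each piece.

The result is a tree $\Theta$ rooted at $\rho$, with depth at most $\log_2n$ and degrees at most $4k+1$. The new parent $\pi(v)$ of any node is one of its old ancestors. Hence *every nonempty $C(x,y)$ is a connected subtree of $\Theta$ containing $\rho$*.

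### 6.2 Approximating the Probability of a Crossover Point

Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$, and put

$$F(\xi)=\frac{1-T_d(1-2\xi)}{2d^2\xi}.$$

This is a polynomial of degree $d-1$, with

$$F(0)=1,\qquad0\le F(\xi)\le\frac1{d^2\xi}\quad(0<\xi\le1).\tag{6}$$

The coefficients of $T_d(1-2\xi)$ alternate in sign, so $\|F\|_1\le T_d(3)\le6^d$. We shall use $F$ twice.

The first use gives a small additive error. Let $\mathbf e_v$ be the coordinate vectors indexed by the nodes of $\Theta$, and define

$$\mathbf L(y)=\sum_{v\ne\rho}y_v(\mathbf e_v-\mathbf e_{\pi(v)})(\mathbf e_v-\mathbf e_{\pi(v)})^T,\qquad R_x(y)=\bigl[F(\mathbf L(y)/\Lambda)\bigr]_{\rho\rho},$$

where $\Lambda=8k+2$. The weights of the entries in any row of $\mathbf L$ add up to at most $\Lambda$. So $R_x$ has degree less than $d$ and weight at most $6^d$.

Suppose that $c=c(x,y)>0$. On $C(x,y)$, the matrix $\mathbf L$ is the Laplacian of a connected tree, and elsewhere it is zero. Its eigenvalues lie in $[0,\Lambda]$. The zero eigenspace contributes exactly $1/c$ to $R_x$. By Equation 6,

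$$0\le R_x(y)-\frac1c\le\frac\Lambda{d^2}\,\mathbf L^+_{\rho\rho},$$

where $\mathbf L^+$ is the pseudoinverse.

Put $f=\mathbf L^+\mathbf e_\rho$ and $\mathcal E=f^T\mathbf Lf=f(\rho)=\mathbf L^+_{\rho\rho}$. Since $f$ sums to zero on $C(x,y)$, some $u$ in that set has $f(u)\le0$. Cauchy–Schwarz along the path from $\rho$ to $u$ gives

$$\mathcal E\le f(\rho)-f(u)\le\sqrt{\mathcal E\log_2n}.$$

Thus $\mathcal E\le\log_2n$, and

$$0\le R_x(y)-\frac1c\le\frac{\Lambda\log_2n}{d^2}.\tag{7}$$

The second use makes the error relative. The quantity $c=\sum_{v\in\Theta}y_v$ is itself a polynomial, of degree 1 and weight at most $n$. Since $F(0)=1$, the expression

$$P_x=\frac{1-F(c/n)}c+F(c/n)\,R_x$$

is a polynomial. Its degree is at most $2d$ and its weight is at most $2\cdot36^d$. We have $P_x-1/c=F(c/n)(R_x-1/c)$. Equations 6 and 7 therefore give, whenever $c(x,y)>0$,

$$\frac1{c(x,y)}\le P_x(y)\le\left(1+\frac{\Lambda n\log_2n}{d^4}\right)\frac1{c(x,y)}.\tag{8}$$

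### 6.3 Compressing Polynomials into Statistics

There can be exponentially many possible addresses, so we cannot afford one statistic for each monomial.

Fix a degree $m$ and an error $0<\eta<1$. Regard a monomial as a set $I$ of at most $m$ features. Only $\exp(O(S))$ such sets occur in programs with at most $S$ nodes, and all other monomials vanish on these programs. Each program contains at most $s=(2S+1)^m$ such sets.

Assign to each occurring set an independent random sign vector $\omega_I$, scaled to unit length. By Hoeffding's inequality and a union bound, in dimension $O(Ss^2/\eta^2)$ there is a choice with $|\langle\omega_I,\omega_{I'}\rangle|\le\eta/s$ for all $I\ne I'$.

Let $\varphi(y)$ be the sum of $\omega_I$ over the sets contained in $y$. Then $\langle\omega_I,\varphi(y)\rangle$ differs from the monomial $I$ by at most $\eta$. The coordinates of $\varphi$ thus span a space $W$ with

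$$\dim W=O\bigl(S(2S+1)^{2m}\eta^{-2}\bigr)\tag{9}$$

such that *every polynomial $P$ of degree at most $m$ is within $\eta\|P\|_1$ of a member of $W$, uniformly on programs with at most $S$ nodes*.

### 6.4 Effect of Several Generations

Postpone mutation, and let $g_0(y)$ be the probability that $y$ is in $H$ after $t$ rounds of it. This is a product over the non-`#` nodes of $H$, so it is a polynomial of bounded degree and weight. Then $\alpha_t$ is the expectation of $g_0$ at the end of a pedigree with $2^t$ independent founders. We may order each pair of parents by a fair coin. All programs in the pedigree have at most $n=2^tS$ nodes.

Single out a founder $y$, and condition on the successive mates $x_1,\dots,x_t$ of its line of descent. These mates are independent of $y$. The conditional probability of success is

$$g=\mathcal T_{x_1}\cdots\mathcal T_{x_t}g_0,$$

where

$$\mathcal T_xf(y)=(1-p_cy_\rho)\frac{f(x)+f(y)}2+\frac{p_c}{c(x,y)}\sum_{v\in A(x)\setminus\{\text{root}\}}y_v\,\frac{f(x[v\leftarrow y])+f(y[v\leftarrow x])}2.$$

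Terms with $y_v=0$ are omitted. If $x$ is a single terminal, $\mathcal T_xf(y)=(f(x)+f(y))/2$.

**Approximating $g$.** Fix $0<\varepsilon<1$ and choose $d=O((S\log S)^{1/4})$ so that the factor in Equation 8 is at most $1+\varepsilon$. Replace $1/c(x,y)$ by $P_x(y)$ in each operator. This produces $\tilde g$ with

$$g\le\tilde g\le(1+\varepsilon)^tg.$$

For a polynomial $f$, crossover with a fixed $x$ at a fixed $v$ just substitutes 0 or 1 for some variables. Each modified operator therefore raises degree by at most $2d+1$, and multiplies weight by at most $2+2n\,36^d$. So $\tilde g$ has degree $O(d)$ and weight $\exp(O(d+\log S))$, uniformly in the mates.

**Preserving the zeros of $g$.** Section 6.3 introduces an additive error, which we must remove where $g=0$. Define the *type* of a program by recording, for each address of $H$, its label there or the absence of that address. The number of types is bounded, and $g_0$ depends only on type.

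The types of two parents determine which offspring types are possible:

- The root labels determine whether $C(x,y)$ is empty, and hence whether copying is possible.
- The types determine which crossovers inside $A(H)$ are available, and the types of their results.
- A crossover outside $A(H)$ preserves the type of the first parent. One is available exactly when, at some address of $H$, both parents have functions of the same arity with a child address outside $A(H)$. The types determine this too.

By induction, whether $g(y)>0$ depends only on the type of $y$ once the mates are fixed. Every possible outcome of a mating has probability $\Omega(1/n)$. So all positive values of $g$ are at least some $g_{\min}=\Omega(S^{-t})$, uniformly in the mates.

**Choosing the statistics.** Take $W$ from Section 6.3, with $m=O(d)$ and with $\eta=\exp(-O(d+\log S))$ small enough that $\eta\|\tilde g\|_1\le\varepsilon g_{\min}$ for all choices of mates. Let $V$ be spanned by the products of members of $W$ with indicators of types. By Equation 9,

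$$\dim V\le\exp(O(d\log S)).$$

Approximate $\tilde g$ in $W$, and multiply the result by the indicator of $g>0$. This gives $\ell\in V$ with

$$(1-\varepsilon)g\le\ell\le\bigl((1+\varepsilon)^t+\varepsilon\bigr)g.$$

Use a basis of $V$ as the statistics. If $\mu$ and $\mu'$ agree on them, then

$$\mu(g)\le\lambda_0\,\mu'(g),\qquad\lambda_0=\frac{(1+\varepsilon)^t+\varepsilon}{1-\varepsilon}.$$

This holds for every choice of mates. Changing the founders' distributions from $\mu$ to $\mu'$ one at a time therefore gives

$$\alpha_t(H,\mu)\le\lambda_0^{2^t}\alpha_t(H,\mu').$$

Given $\lambda>1$, choose $\varepsilon$ so that $\lambda_0^{2^t}\le\lambda$. Let $\Phi$ be the infimum of $\alpha_t$ over pools with the given statistics. This is a schema theorem with slack $\lambda$.

### 6.5 Theorem

Together with Theorem 6, this proves our main result.

**Theorem 7 (Cost of Constant Slack).** *For any finite primitive set, any given fixed-shape or rooted schema $H$, and any fixed $t$ and $\lambda>1$,*

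$$\log K_t(H,\lambda,S)=O(S^{1/4}\log^{5/4}S).$$

*If the primitive set is binary and $(H,t)$ is as in Case I or Case II, then also $\log K_t(H,\lambda,S)=\Omega(S^{1/4})$, and hence*

$$K_t(H,\lambda,S)=\exp\bigl(S^{1/4+o(1)}\bigr).$$

## 7 Discussion

Throughout this section the primitive set is binary.

### 7.1 One generation

Poli and Langdon chose their definition of schema to make the effects of the operators easy to calculate. Theorems 4 and 6 give this choice a formal justification. A fixed-shape schema has an exact theorem whose cost is independent of program size. For the rooted schema `(+ (* x y) #)`, even an estimate within a factor of 1000 needs $\exp(\Omega(S^{1/4}))$ statistics. No choice of auxiliary schemata removes this difference.

### 7.2 Several generations

The advantage lasts for only one generation. For the seven-node schema `(= (= = =) (= = =))`, Theorem 4 says that exactly 14 statistics are needed for an exact one-generation theorem. If program size is unrestricted, no finite number gives a two-generation theorem with finite slack.

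Under a size limit, Theorem 6 shows that a two-generation theorem with polynomially many statistics has slack $\Omega(S/\log^4S)$. The failure occurs on pools with polynomially many distinct programs.

An exact closed system of statistics which determines the frequency of this schema could be iterated twice. For programs of depth at most $D$, the exact construction of Section 5.3 allows $m=\Omega(2^D)$, so such a system needs $2^{\Omega(2^D)}$ variables. Up to the constant in the exponent, that is the number of programs. The enumeration of shapes in [8] can thus be avoided for one step, but a theory which can be iterated needs something comparably large.

Bounded selection between the two generations does not help. If it is fitness proportionate and fitness ratios are at most $b$, it changes $\alpha_2$ by a factor between $b^{-2}$ and $b^2$. The first bound of Theorem 6 then holds with $\lambda b^4$ in place of $\lambda$.

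### 7.3 Interpretation

The difficulty comes from choosing the crossover point uniformly in the common region. Code far from a schema then influences the probability of a crossover inside it.

Suppose instead that an address is drawn from a fixed distribution, and that the first parent is copied if this address is not common. The distribution of the types of Section 6.4 then evolves on its own. Without selection, a number of statistics depending only on $H$ and the primitives is exact for all generations, as in a GA.

Our lower bounds concern theorems which use mating-pool averages and hold for all pools. They do not exclude short and accurate theories for particular populations, such as those in which a single shape remains.

## 8 Conclusions

We have measured how far the schema theorem for one-point crossover can be improved with a given amount of information about the population. For fixed-shape schemata, the one-generation theorem can be made exact with quadratically many statistics, and accurate to any fixed relative error with linearly many. For binary function sets both orders are optimal in the worst case. In the same setting, for schemata with at least four leaves, a second generation raises the cost of constant-factor accuracy to $\exp(S^{1/4+o(1)})$ and the cost of exactness to $2^{\Theta(S)}$.

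Two questions remain open. Our bounds on the logarithm of the constant-slack cost differ by a factor of $\log^{5/4}S$. Also, the upper bound treats the number of generations as fixed, and we do not know whether the exponent $1/4$ increases when that number grows with $S$.
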